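# On the Range of Influence in Convex Risk Minimization with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines with a Gaussian kernel are widely regarded as local methods, but the known robustness bounds ignore where the outliers lie. We determine how their worst-case effect decays with distance. If a fraction $\varepsilon$ of the data is altered at distance at least $R$ from a point, the largest possible change of the decision function at that point is $\lambda^{-1}e^{-(1+o(1))\ell}$, where

$$\ell^{3/2}=\log^{3/2}\max\{\varepsilon^{-1},\lambda^{-1/2}\}+\frac{3\pi}{4\sqrt2}\,R .$$

This holds in every fixed dimension $d\ge2$ under mild growth conditions. The range of influence is therefore of order $\log^{3/2}(1/\lambda)$ kernel widths. An upper bound of this order holds for every convex Lipschitz loss and every distribution, with constants independent of the dimension. For kernel logistic regression the decay is exponential, and we find its exact rate. As a consequence, Gaussian SVMs in fixed dimension can be computed to high accuracy in nearly linear time, for every data set and every kernel width.

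**Keywords:** Gaussian kernel, influence function, kernel logistic regression, locality, maxbias, sensitivity curve, support vector machine

## 1. Introduction

Christmann and Steinwart (2004, Theorem 12) proved that, for a convex Lipschitz loss, altering a fraction $\varepsilon$ of the data moves the regularized risk minimizer by at most a multiple of $\varepsilon/\lambda$. Later work extended this bound in several directions, see Köhler and Christmann (2022). For the common choice $\lambda=c/n$, however, it allows a single observation to change every prediction by a constant. Qualitative robustness can also fail when $\lambda\to0$ (Hable and Christmann, 2011).

The simulations of Christmann and Steinwart (2004, Section 6) pointed to a second kind of robustness: with a Gaussian kernel, the effect of an added point stayed near that point. This does not follow from the decay of the kernel. An outlier changes the coefficients of its neighbors, these change the coefficients of their neighbors, and so on. We determine how far such a chain reaction can travel.

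Earlier results on spatial decay are of three kinds.

- Bounds for inverse matrices (Demko et al., 1984) and for structured optimization problems (Shin et al., 2022) give a decay length that is a power of the condition number. Here this means a power of $1/\lambda$, and the hinge loss is not directly covered.
- Sharper results concern linear methods and regular designs. For the Gaussian kernel they treat lattices (Riemenschneider and Sivakumar, 1999) or a uniform density (Sollich and Williams, 2005). For kernels of finite smoothness they treat quasi-uniform points (Hangelbroek et al., 2010; Schäfer et al., 2021).
- Zakai and Ritov (2009) show that consistent methods are asymptotically localizable in the mean. Paccolat et al. (2020) measure numerically how far an added point perturbs an SVM.

Locality can also be imposed by partitioning the input space (Meister and Steinwart, 2016; Dumpert and Christmann, 2018). Our results concern the ordinary SVM and hold for arbitrary data sets. They reduce the range from a power of $1/\lambda$ to $\log^{3/2}(1/\lambda)$ and identify the leading constant. We know of no earlier bound of this kind.

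The upper bounds use the exponential weights of Combes and Thomas (1973), and weighted estimates for a Gaussian wave packet transform in the spirit of Martinez (2002). The lower bounds use classical formulas for non-colliding Brownian bridges and random unitary matrices.

Sections 2 and 3 fix the notation. Section 4 gives the upper bounds. Section 5 shows that they are attained and contains the main result, Theorem 8. Section 6 treats computation, and Section 7 concludes. The appendices contain the background and the proofs.

## 2. Convex Risk Minimization with Gaussian Kernels

Let $X=\mathbb R^d$ and $Y=\{-1,+1\}$. Let $H$ be the reproducing kernel Hilbert space of

$$k(x,x')=\exp(-\|x-x'\|^2),$$

with feature map $\Phi(x)=k(x,\cdot)$. For the kernel $\exp(-\gamma\|x-x'\|^2)$, distances are to be measured in units of $\gamma^{-1/2}$.

The loss $L:Y\times\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz in its second argument, with $L(y,0)\le1$. Examples are the hinge loss $\max(1-yt,0)$ of the SVM and the logistic loss $\log(1+e^{-yt})$. Throughout, $\mathbb P$ and $\mathbb Q$ are nonnegative measures on $X\times Y$ of mass at most one, and

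$$f_{\mathbb P}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\int L(y,f(x))\,d\mathbb P(x,y).\tag{1}$$

For a data set $D$ of size $n$ we write $f_D$ for the solution at its empirical distribution. The norm of total variation is $\|\cdot\|_{\mathcal M}$. Comparison with $f=0$ gives $\|f_{\mathbb P}\|_H\le\lambda^{-1/2}$.

## 3. Local Robustness

We say that $\mathbb P$ and $\mathbb Q$ *agree within distance $R$ of $x$* if their restrictions to $\{x':\|x'-x\|<R\}\times Y$ coincide.

**Definition 1 (Maxbias at distance $R$)** *For $1\le j\le n$, let $B_n(j,R)$ be the supremum of $|f_D(x)-f_{D'}(x)|$ over all $x\in X$ and all data sets $D,D'$ of size $n$ that differ in at most $j$ points and agree within distance $R$ of $x$.*

Adding a point $z$ lowers the weights of all other points. This acts like a change of $\lambda$ and is felt wherever there are data, regardless of $z$. We remove this effect by comparing two values of $z$. For Tukey's sensitivity curve, $nB_n(1,R)$ is the supremum of $|SC_n(z)(x)-SC_n(z')(x)|$ over all data sets and all $z,z'$ at distance at least $R$ from $x$.

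**Definition 2 (Ranges of influence)** *The sensitivity range and the breakdown range are*

$$R_n^{\rm sens}=\sup\{R: nB_n(1,R)\ge1\},\qquad R_n^{\rm break}=\sup\{R:B_n(n,R)\ge1\}.$$

Outliers beyond the breakdown range cannot move the decision function by the size of the margin, however many there are.

## 4. Bounds on the Influence of Distant Points

We begin with smooth losses.

**Theorem 3** *Suppose that $L'(y,\cdot)$ is $B$-Lipschitz and $\lambda\le B/2$. There is an absolute constant $C$ such that, for all $d,\mathbb P,\mathbb Q$ and $x$,*

$$|f_{\mathbb P}(x)-f_{\mathbb Q}(x)|\le\frac C\lambda\int\exp\Big(-\frac{\pi\|x-x'\|}{2\sqrt{\log(4B/\lambda)}}\Big)\,d|\mathbb P-\mathbb Q|(x',y).$$

The next result needs no smoothness and no restriction on the amount of contamination.

**Theorem 4** *There is an absolute constant $C$ such that, for all $d$ and $\lambda$, and all $\mathbb P,\mathbb Q$ that agree within distance $R$ of $x$,*

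$$|f_{\mathbb P}(x)-f_{\mathbb Q}(x)|\le\frac C\lambda\exp\big(-\tfrac12(\pi R)^{2/3}\big).$$

The optimal bound involves the constant

$$\kappa_*=\frac{3\pi}{4\sqrt2}.$$

**Theorem 5** *Let $0<\kappa<\kappa_*$ and $0<\delta<1$. Suppose that $\mathbb P$ and $\mathbb Q$ agree within distance $R$ of $x$, and that*

$$\min\{\|\mathbb P-\mathbb Q\|_{\mathcal M},\ \lambda^{(1-\delta)/2}\}\le\varepsilon$$

*for some $\varepsilon\in(0,1]$. Then*

$$|f_{\mathbb P}(x)-f_{\mathbb Q}(x)|\le\frac C\lambda\exp\Big(-\big(\log^{3/2}(1/\varepsilon)+\kappa R\big)^{2/3}\Big),\tag{2}$$

*where $C$ depends only on $\kappa,\delta$ and $d$. If $\mathbb P-\mathbb Q$ is concentrated on a half-space at distance $R$ from $x$, then $C$ does not depend on $d$.*

**Remark 6** *At $R=0$, inequality (2) contains the bound $C\varepsilon/\lambda$ of Christmann and Steinwart (2004). Unlike that bound, Theorems 4 and 5 stay informative as $\lambda\to0$. If $1/\lambda_n$ grows at most polynomially and $\gamma_n/\log^3n\to\infty$, both ranges tend to zero in the original units. This covers polynomially shrinking kernel widths, as used by Steinwart and Scovel (2007).*

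For comparison, Matérn kernels decay more slowly than the Gaussian kernel, yet their decay length stays bounded as $\lambda\to0$.

**Proposition 7** *Replace $k$ by the kernel with $k(x,x)=1$ whose spectral density is proportional to $(1+\|\xi\|^2)^{-s}$, where $s>d/2$. Let $0<a<1$ satisfy $s\arcsin a<\pi/2$. Then*

$$|f_{\mathbb P}(x)-f_{\mathbb Q}(x)|\le\frac{C(a,s,d)}\lambda\int e^{-a\|x-x'\|}\,d|\mathbb P-\mathbb Q|(x',y).$$

## 5. Exact Results for the SVM and for Kernel Logistic Regression

Our main result shows that the SVM attains the bound of Theorem 5.

**Theorem 8** *Let $d\ge2$ be fixed and let $L$ be the hinge loss. Define*

$$\ell_0=\log\max\{n/j,\ \lambda^{-1/2}\},\qquad \ell=\big(\ell_0^{3/2}+\kappa_*R\big)^{2/3}.$$

*Along every sequence of parameters $(n,j,\lambda,R)$ with $\ell\to\infty$ and $\ell^3\le\min\{n,1/\lambda\}$,*

$$B_n(j,R)=\lambda^{-1}e^{-(1+o(1))\ell}.$$

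Since $B_n(j,R)$ is nonincreasing in $R$, taking $R=r\log^{3/2}n$ gives both ranges.

**Corollary 9** *For the SVM in fixed dimension $d\ge2$ with $\lambda=c/n$,*

$$R_n^{\rm sens}\sim\frac{16-4\sqrt2}{3\pi}\log^{3/2}n,\qquad R_n^{\rm break}\sim\frac{4\sqrt2-2}{3\pi}\log^{3/2}n.$$

**Remark 10** *Informally, the extremal data sets work as follows. A row of margin points with spacing $h$ attenuates a perturbation by the factor $e^{-h}$ per unit length. To do so it needs dual coefficients about $\exp(\pi^2/(8h^2))$ times as large as the perturbation. These coefficients are bounded, so a perturbation of size $e^{-\ell}$ permits the spacing $h=\pi/\sqrt{8\ell}$. The row can therefore become denser as the perturbation weakens. Integrating $d\ell/dR=\pi/\sqrt{8\ell}$ gives the formula of Theorem 8.*

The rate in Theorem 3 is also exact. For the logistic loss, the influence function $IF(z;\mathbb P)$ of $\mathbb P\mapsto f_{\mathbb P}$ exists by Christmann and Steinwart (2004, Theorem 4).

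**Theorem 11** *Let $L$ be the logistic loss, $d\ge1$, $r>0$ and $R=r\log^{3/2}(1/\lambda)$. As $\lambda\to0$,*

$$\sup|IF(z;\mathbb P)(x)-IF(z';\mathbb P)(x)|=\lambda^{-1+\pi r/2+o(1)},$$

*where the supremum is over all distributions $\mathbb P$, all $x$, and all $z,z'$ at distance at least $R$ from $x$.*

**Remark 12** *The bound $C\varepsilon/\lambda$ does not distinguish the SVM from kernel logistic regression, but the sensitivity range does. For $\lambda=c/n$, its leading constant is about $1.10$ for the SVM. For kernel logistic regression it is at most $2/\pi\approx0.64$, by Theorem 3.*

## 6. Local Computation of the SVM

Theorem 4 allows the global solution to be assembled from independent local problems. We count operations on real numbers, and assume that $L$ and a subgradient can be evaluated at unit cost.

**Corollary 13** *Fix $d$, and let $\lambda,\delta\in(0,1/2)$. For every data set $D$ of size $n$, one can compute a function $\tilde f$ with $\|\tilde f-f_D\|_\infty\le\delta$ in $n\log^{O(d)}(n/(\lambda\delta))$ operations. The bound does not depend on the kernel width or on the diameter of the data.*

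The almost linear algorithm of Gu et al. (2023) allows the dimension to grow logarithmically, but it requires the radius of the data to be small in units of the kernel width.

## 7. Concluding Remarks

The locality observed by Christmann and Steinwart (2004) holds for every data set, even for polynomially small $\lambda$. Its worst-case form differs from that of the kernel: influence decays like $\exp(-cR^{2/3})$ for the SVM in the range covered by Theorem 8, and exponentially for kernel logistic regression.

Our results concern the problem without offset, since a fitted offset transmits influence globally. We have not determined the optimal constant for the SVM when $d=1$, or when $d$ grows and the outliers surround the point of prediction.

## Appendix A. Mathematical Background

**Representer theorem.** There is a measurable $h_{\mathbb P}$ with $-h_{\mathbb P}(x,y)\in\partial L(y,f_{\mathbb P}(x))$ and

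$$2\lambda f_{\mathbb P}=\int h_{\mathbb P}\,\Phi\,d\mathbb P,\tag{3}$$

see Steinwart and Christmann (2008, Theorem 5.8). Conversely, these conditions imply optimality in (1).

**The Mittag-Leffler function.** The entire function $E(z)=\sum_{i\ge0}z^i/\Gamma(1+3i/2)$ is real on $\mathbb R$. As $|z|\to\infty$,

$$E(z)=\begin{cases}\frac23\exp(z^{2/3})+O(1/|z|),&|\arg z|\le7\pi/8,\\ O(1/|z|),&\text{otherwise,}\end{cases}\tag{4}$$

see Podlubny (1999, Theorems 1.3 and 1.4).

**Separated points.** If real numbers $x_i$ have mutual distances at least $h$, then

$$\int_{-\Omega}^{\Omega}\Big|\sum_ic_ie^{\mathrm i\xi x_i}\Big|^2d\xi\ge(2\Omega-2\pi/h)\|c\|_2^2$$

(Montgomery and Vaughan, 1974). For $\xi\sim N(0,2)$ this gives

$$\mathbb E\Big[\Big|\sum_ic_ie^{\mathrm i\xi x_i}\Big|^2;\ |\xi|\le\pi/h+1\Big]\ge\pi^{-1/2}e^{-(\pi/h+1)^2/4}\|c\|_2^2.\tag{5}$$

Since $\mathbb Ee^{\mathrm i\xi t}=e^{-t^2}$, the right side is also a lower bound for $\|\sum_ic_i\Phi(x_i)\|_H^2$.

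**Gaussian determinants.** For strictly increasing $a,b\in\mathbb R^N$ put

$$\mathcal D(a,b)=\det\big(e^{-(a_i-b_l)^2}\big),\qquad \Delta(a)=\prod_{i<l}(a_l-a_i).$$

Let $U$ be a Haar distributed unitary matrix. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) gives, with a constant $c_N>0$,

$$\mathcal D(a,b)=c_N\Delta(a)\Delta(b)\,\mathbb Ee^{-Q(a,b)},\qquad Q(a,b)=\sum_{i,l}|U_{il}|^2(a_i-b_l)^2.\tag{6}$$

By Karlin and McGregor (1959),

$$\mathcal D(a,b)=e^{-\|a-b\|^2}\mathcal N(a,b),\tag{7}$$

where $\mathcal N(a,b)$ is the probability that independent Brownian bridges of duration $1/2$ from $a_i$ to $b_i$ do not collide.

Not colliding is a jointly convex condition on $a$, $b$ and the centered bridges. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this at finitely many times and passing to the limit shows that $\mathcal N$ is log-concave. It is also symmetric, and $\mathcal N(sa,sa)\ge\mathcal N(a,a)$ for $s\ge1$.

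## Appendix B. Proofs of the Theorems

For a finite signed measure $\mu$ on $X$ write $K\mu=\int\Phi\,d\mu$. Splitting $x=(t,\bar x)\in\mathbb R\times\mathbb R^{d-1}$, we have

$$k(x,x')=e^{-(t-t')^2}\langle\bar\Phi(\bar x),\bar\Phi(\bar x')\rangle,$$

where the $\bar\Phi(\bar x)$ are unit vectors in a Hilbert space, which we complexify. Constants may change from line to line.

**Lemma 14** *Let $m$ be a nonnegative measure on $X$ of mass at most $M$, where $M\ge1$. Put $T_mf=K(fm)$ and $G_m(x,x')=\langle\Phi(x),(\mathrm{id}+T_m)^{-1}\Phi(x')\rangle$. Then, with an absolute constant $C$,*

$$|G_m(x,x')|\le Ce^{-a\|x-x'\|},\qquad a=\frac{\pi}{2\sqrt{\log(8M)}}.$$

PROOF. By approximation we may assume that $m$ has compact support. Take $x'=0$ and $x=(R,0)$ with $R\ge0$. The function $u=G_m(\cdot,0)$ satisfies $u(0)\le1$ and $u=K\mu$, where $\mu=\delta_0-um$. Define

$$A=\int e^{2at}u^2\,dm,\qquad F(\xi)=\int e^{(a+\mathrm i\xi)t}\,\bar\Phi(\bar x)\,d\mu .$$

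The Cauchy–Schwarz inequality gives $\|F(\xi)\|^2\le2+2MA$. For $\xi\sim N(0,2)$ we have

$$e^{at-t^2}=e^{a^2/4}\,\mathbb Ee^{\mathrm i\xi(t-a/2)}.\tag{8}$$

Consequently $e^{aR}|u(x)|\le e^{a^2/4}\mathbb E\|F(\xi)\|$ and

$$e^{a^2/4}\,\mathbb E\big[\cos(a\xi/2)\|F(\xi)\|^2\big]=\int e^{2at}u\,d\mu\le1-A.$$

Put $\eta=1/(8M)=e^{-\pi^2/(4a^2)}$ and $V=\max\{\cos(a\xi/2),0\}+\eta$. Since $\Pr(|\xi|>\pi/a)\le\eta$ and $e^{a^2/4}\le2$,

$$\mathbb E\big[V\|F\|^2\big]\le1-A/2+2\eta(2+2MA)\le3/2.$$

Splitting at $|\xi|=2\pi/(3a)$ and $|\xi|=\pi/a$ gives

$$\mathbb E[1/V]\le2+Ca^{-1}e^{-\pi^2/(9a^2)}\log(1/\eta)+1\le C.$$

Hence $\mathbb E\|F\|\le C$ by the Cauchy–Schwarz inequality. ■

PROOF OF THEOREM 3. Write $L'(y,f_{\mathbb P})-L'(y,f_{\mathbb Q})=c\cdot(f_{\mathbb P}-f_{\mathbb Q})$ with a function $0\le c\le B$. Let $m$ be the $X$-marginal of $c\,\mathbb P/(2\lambda)$. By (3),

$$(\mathrm{id}+T_m)(f_{\mathbb P}-f_{\mathbb Q})=\frac1{2\lambda}\int h_{\mathbb Q}\,\Phi\,d(\mathbb P-\mathbb Q).$$

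Now use $|h_{\mathbb Q}|\le1$ and Lemma 14 with $M=B/(2\lambda)$. ■

PROOF OF THEOREM 4. Define $M$ by $\log(8M)=(\pi R)^{2/3}$. If $M<1$, the claim follows from $\|f_{\mathbb P}\|_H\le1/(2\lambda)$, which is a consequence of (3).

Otherwise let $L_\tau$ be the Moreau envelope of $L$ with parameter $\tau=1/(2\lambda M)$. It is convex and 1-Lipschitz, its derivative is $1/\tau$-Lipschitz, and $0\le L-L_\tau\le\tau/2$. By strong convexity, replacing $L$ by $L_\tau$ moves each solution by at most

$$\sqrt{\tau/(4\lambda)}=\lambda^{-1}\exp\big(-\tfrac12(\pi R)^{2/3}\big).$$

Theorem 3 bounds the difference of the two new solutions at $x$ by a constant times the same quantity. ■

PROOF OF PROPOSITION 7. Let $S$ be the spectral density and $S_a(\xi)=S(\xi+\mathrm iae_1)$. This function is integrable, and $e^{at}k(x,0)=\int e^{\mathrm i\langle\xi,x\rangle}S_a(\xi)\,d\xi$. The argument of $1-a^2+\|\xi\|^2+2\mathrm ia\xi_1$ is at most $\arcsin a$ in modulus. Hence $|S_a|\le C\operatorname{Re}S_a$.

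Define $u$ and $\mu$ as in Lemma 14, and let $F(\xi)=\int e^{at+\mathrm i\langle\xi,x\rangle}d\mu$. Then

$$\int\operatorname{Re}S_a\,|F|^2=\int e^{2at}u\,d\mu\le1,\qquad e^{aR}|u(R,0)|\le\int|S_a||F|\le C.$$

This holds for every finite mass of $m$. The proof of Theorem 3 therefore gives the assertion for each $L_\tau$, and we let $\tau\to0$. ■

PROOF OF THEOREM 5. *Step 1: reductions.* By (3), $g:=2\lambda(f_{\mathbb P}-f_{\mathbb Q})=K\mu$ with $\|\mu\|_{\mathcal M}\le2$. Write $\mu=\mu_0+\nu$, where $\mu_0$ is the $X$-marginal of $(h_{\mathbb P}-h_{\mathbb Q})(\mathbb P\wedge\mathbb Q)$. Then $|\nu|$ is dominated by the marginal of $|\mathbb P-\mathbb Q|$. Monotonicity of $\partial L$ shows that $g\mu_0$ is a nonpositive measure. Thus

$$\int wg\,d\mu\le\int wg\,d\nu\tag{9}$$

for every $|\mu_0|+|\nu|$-integrable $w\ge0$. Taking $w=1$ gives $\|g\|_H\le\|\mathbb P-\mathbb Q\|_{\mathcal M}$. By this continuity we may assume that $\mathbb P$ and $\mathbb Q$ have compact support.

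It suffices to treat a half-space. Indeed, for $\kappa<\kappa'<\kappa_*$, the complement of the ball is covered by finitely many half-spaces at distance $\kappa R/\kappa'$ from $x$, and their number does not depend on $R$. We can pass from $\mathbb P$ to $\mathbb P\wedge\mathbb Q$, and then to $\mathbb Q$, one half-space at a time.

Put $\Lambda(t)=(\kappa\max\{t,0\})^{2/3}$, so that

$$|\Lambda(t+v)-\Lambda(t)|\le(\kappa|v|)^{2/3}.\tag{10}$$

Choose coordinates in which the half-space is $\{t\le t_0\}$, where $t_0\ge0$ and $\Lambda(t_0)=\log(1/\varepsilon)$, and in which $x=(t_0+R,0)$. We must show that $|g(x)|\le Ce^{-\Lambda(t_0+R)}$.

*Step 2: a weighted identity.* Choose $1<\vartheta<(\kappa_*/\kappa)^2$ and $0<s<1/2$ with $(1-s)\vartheta>1$. For $(q,\eta)\in\mathbb R^2$ let

$$\varphi_t(q,\eta)=c_s\exp\big(-2s(t-q)^2-2(1-s)\eta^2+4\mathrm i(1-s)\eta t\big).$$

The constant $c_s$ makes $|\varphi_t|^2$ the density of $(t+Z_1,Z_2)$, where $Z_1,Z_2$ are independent centered normal variables with variances $1/(8s)$ and $1/(8(1-s))$. Completing squares gives

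$$\varphi_t\overline{\varphi_{t'}}=c_s^2\,e^{-(t-t')^2}\exp\Big(-4s\big(q-\tfrac{t+t'}2\big)^2-4(1-s)\big(\eta-\mathrm i\tfrac{t-t'}2\big)^2\Big).$$

Let $W$ be entire with $|W(q+\mathrm i\eta)|\le Ce^{|q|+\eta^2}$. Shifting the contour in $\eta$ yields

$$\iint W(q+\mathrm i\eta)\,\varphi_t\overline{\varphi_{t'}}\,dq\,d\eta=e^{-(t-t')^2}w(t'),\qquad w(t)=\mathbb EW(t+Z_1+\mathrm iZ_2).$$

By the mean value property, $w(t)=\mathbb EW(t+Z)$, where $Z$ is a real centered normal variable with variance $\operatorname{Var}Z_1-\operatorname{Var}Z_2$. In particular, $w\ge0$ if $W\ge0$ on $\mathbb R$.

With $F(q,\eta)=\int\varphi_t(q,\eta)\bar\Phi(\bar x)\,d\mu$ we obtain

$$\iint W(q+\mathrm i\eta)\|F\|^2=\int wg\,d\mu,\qquad\iint\|F\|^2=\|g\|_H^2.\tag{11}$$

Minkowski's inequality gives, for every function $\omega\ge0$,

$$\iint\omega(\eta)\|F\|^2\le4\,\mathbb E\omega(Z_2).\tag{12}$$

*Step 3: the weight.* Take $W(z)=E(\kappa z)^2$. By (4), $W$ is bounded on $\{|\arg z|\ge3\pi/4\}$, and

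$$|W(q+\mathrm i\eta)|\le Ce^{2\Lambda(q)+|\eta|}.\tag{13}$$

Together with (10), this gives $0\le w(t)\le Ce^{2\Lambda(t)}$. As $q\to\infty$, uniformly over $2\eta^2\le\vartheta\Lambda(q)$,

$$W(q+\mathrm i\eta)=\frac49\exp\Big(2\Lambda(q)+\mathrm i\,\frac{4\kappa\eta}{3\sqrt{\Lambda(q)}}+o(1)\Big).$$

The displayed phase has modulus at most $\frac\pi2\sqrt\vartheta\,\kappa/\kappa_*<\frac\pi2$. Hence $\operatorname{Re}W\ge ce^{2\Lambda(q)}$ in this region once $q$ exceeds a constant. At all other points $e^{2\Lambda(q)}\le Ce^{4\eta^2/\vartheta}$. Using (13) at those points, we obtain on the whole plane

$$ce^{2\Lambda(q)}\le\operatorname{Re}W(q+\mathrm i\eta)+Ce^{4\eta^2/\vartheta+|\eta|}.$$

Since $1/\vartheta<1-s$, relations (11) and (12) imply

$$c\iint e^{2\Lambda(q)}\|F\|^2\le\int wg\,d\mu+C.\tag{14}$$

*Step 4: the right side of (14) is bounded.* If $\|\mathbb P-\mathbb Q\|_{\mathcal M}\le\varepsilon$, then (9) gives $\int wg\,d\mu\le Ce^{2\Lambda(t_0)}\varepsilon^2=C$.

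Otherwise $\lambda^{1-\delta}\le\varepsilon^2$. For $t_1\ge t_0$ define the entire function

$$\chi(z)=\sqrt{\delta/(2\pi)}\int_{t_1}^\infty e^{-\delta(z-v)^2/2}\,dv.$$

Let $w=w_1+w_2$ correspond to $W=W(1-\chi)+W\chi$. For $t\le t_0$, the Cauchy–Schwarz inequality and the Gaussian tail bound give

$$0\le w_2(t)\le C\exp\big(2\Lambda(t_0)-c'(t_1-t_0)^2\big).$$

Take $t_1=t_0+\sqrt{2\Lambda(t_0)/c'}$. Then $\int w_2g\,d\mu\le C$ by (9), and $\Lambda(t_1)\le\Lambda(t_0)+C$ by concavity on $[0,\infty)$.

We have $|1-\chi(q+\mathrm i\eta)|\le e^{\delta\eta^2/2}(1-\chi(q))$. With (10) and (13), this gives $|W(1-\chi)|\le C\varepsilon^{-2}e^{\delta\eta^2}$. Hölder's inequality, (11), (12) and $\|g\|_H\le4\sqrt\lambda$ now yield

$$\int w_1g\,d\mu\le C\varepsilon^{-2}\,\|g\|_H^{2-2\delta}\Big(\iint e^{\eta^2}\|F\|^2\Big)^{\delta}\le C.$$

*Step 5: conclusion.* We have $g(x)=\iint\langle F,\varphi_{t_0+R}\bar\Phi(0)\rangle$. By the Cauchy–Schwarz inequality, (14) and (10),

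$$g(x)^2\le C\,\mathbb Ee^{-2\Lambda(t_0+R+Z_1)}\le Ce^{-2\Lambda(t_0+R)}.\qquad■$$

The lower bounds rest on two lemmas about the Gaussian kernel on the real line.

**Lemma 15** *Let $x_0<\dots<x_N$ have gaps $h_i=x_i-x_{i-1}$ with $|h_{i+1}-h_i|\le r(h_i+h_{i+1})/2$, where $r\le1$. Project $\Phi(x_0)$ and $\Phi(x_N)$ onto the orthogonal complement of $\Phi(x_1),\dots,\Phi(x_{N-1})$. Let $\rho$ be the absolute cosine of the angle between the two projections. Then*

$$\Big|\log\rho+\sum_{i=1}^Nh_i^2\Big|\le N^2r^2.$$

PROOF. Put $a=(x_0,\dots,x_{N-1})$, $b=a+h$, $c=(a+b)/2$ and $p=N(N-1)/2$. Taking Schur complements shows that

$$\rho=\mathcal D(a,b)/\bar{\mathcal D},\qquad\bar{\mathcal D}=\sqrt{\mathcal D(a,a)\mathcal D(b,b)}.$$

By (7), and by the log-concavity and symmetry of $\mathcal N$,

$$\mathcal D(a,b)\le e^{-\|h\|^2}\mathcal D(c,c),\qquad\bar{\mathcal D}\le\mathcal D(c,c).\tag{15}$$

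We show that both inequalities are almost equalities. The assumption gives $|h_i-h_l|\le r|c_i-c_l|$ for all $i,l$. Therefore $\Delta(a)\Delta(b)\ge(1-r^2/4)^p\Delta(c)^2$. The matrix $(|U_{il}|^2)$ is doubly stochastic, so

$$\tfrac12\big(Q(a,b)+Q(b,a)\big)=Q(c,c)+\sum_{i,l}|U_{il}|^2\Big(\frac{h_i+h_l}2\Big)^2\le Q(c,c)+\|h\|^2.$$

Formula (6), the symmetry of $\mathcal D$ and the convexity of the exponential give

$$\mathcal D(a,b)\ge(1-r^2/4)^p\,e^{-\|h\|^2}\mathcal D(c,c).\tag{16}$$

With $s^2=1+r^2/4$ we also have

$$\tfrac12\big(Q(a,a)+Q(b,b)\big)=Q(c,c)+\tfrac14Q(h,h)\le Q(sc,sc).$$

Formula (6), the Cauchy–Schwarz inequality and $\mathcal D(sc,sc)\ge\mathcal D(c,c)$ give

$$\bar{\mathcal D}\ge(1-r^2/4)^p\,s^{-2p}\,\mathcal D(c,c).\tag{17}$$

The assertion follows from (15), (16) and (17). ■

We now construct the rows of points described in Remark 10. Fix $0<\delta<1/20$ and let $\ell\to\infty$. Implied constants may depend on $\delta$.

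A *core* is a sequence of $O(\ell^2)$ numbers in $[\delta\ell,2\ell]$ whose consecutive squares differ by at most $\pi^2/4$. Extend it at each end by $N_0=\lceil\delta^2\ell^2\rceil$ terms whose squares move linearly to $(\delta\ell)^2$, and then by $N_0$ terms equal to $\delta\ell$. Call the result $v_1,\dots,v_N$, and put

$$h_i=\frac\pi{\sqrt{8v_i}},\qquad x_i=\sum_{l\le i}h_l,\qquad\sigma_i=\sum_{l\le i}h_l^2,\qquad v_i^*=\max_{l\le i}v_l .$$

Then $x_0=0$, $N=O(\ell^2)$ and $x_N=O(\ell^{3/2})$. For large $\ell$, the added terms contribute at most $5\delta\ell$ to $\sigma_N$.

Let $\Pi$ be the orthogonal projection onto the span of $\Phi(x_1),\dots,\Phi(x_{N-1})$, and write

$$\Pi\Phi(0)=\sum_{i=1}^{N-1}c_i\Phi(x_i),\qquad u=\Phi(0)-\Pi\Phi(0).$$

**Lemma 16** *For large $\ell$,*

$$|u(x_N)|\ge e^{-\sigma_N-2\delta\ell},\qquad|c_i|\le e^{o(\ell)}\max_{l\ge i}e^{v_l^*-\sigma_l}.$$

PROOF. Lemma 15 applies to $x_0,\dots,x_i$ with $r=O(\ell^{-2})$. Denote the resulting cosine by $\rho_i$. Then $\rho_i=e^{-\sigma_i+O(1)}$. Moreover $i^2r^2=O(i/\ell^2)$ and $\sigma_i\ge i/(2\ell)$, so $\rho_i^2\le e^{-\sigma_i}$ for large $\ell$.

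Successive projection gives

$$\|u\|_H^2=\prod_{i<N}(1-\rho_i^2)\ge\prod_{i<N}(1-e^{-\sigma_i}).$$

For $i\le N_0$ we have $\sigma_i=ih_1^2$, and

$$-\sum_{i\ge1}\log(1-e^{-ih_1^2})\le\frac{\pi^2}{6h_1^2}=\frac43\delta\ell.$$

For $i>N_0$ we have $\sigma_i\ge\delta\ell$, so the product of these factors tends to one. Thus $\|u\|_H^2\ge\frac12e^{-4\delta\ell/3}$. The same bound holds at the other end of the row. Multiplying the two norms by $\rho_N$ proves the first claim.

Let $e_1,e_2,\dots$ arise from $\Phi(x_1),\Phi(x_2),\dots$ by Gram–Schmidt orthonormalization. Then $|\langle\Phi(0),e_l\rangle|\le\rho_l$. By (5), $e_l$ is a combination of $\Phi(x_1),\dots,\Phi(x_l)$ with coefficients of modulus at most $e^{v_l^*+o(\ell)}$. Expanding $\Pi\Phi(0)$ in the $e_l$ proves the second claim. ■

PROOF OF THEOREM 8. The upper bound follows from Theorem 5 with $\varepsilon=\min\{2j/n,\lambda^{(1-\delta)/2}\}$, on letting $\kappa\uparrow\kappa_*$ and $\delta\downarrow0$. For the lower bound it suffices to take $d=2$.

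*Step 1: the row.* Put $\alpha=\ell_0+\delta\ell$ and $\beta=\ell+\delta\ell$, and use the core

$$(\alpha^2+\pi^2i/4)^{1/2},\qquad0\le i\le\lceil4(\beta^2-\alpha^2)/\pi^2\rceil.$$

Comparison with an integral shows that its gaps have total length at least $(\beta^{3/2}-\alpha^{3/2})/\kappa_*\ge R$. Likewise, the sum of its squared gaps up to a term $v$ is $v-\alpha+o(1)$. Hence $\sigma_N\le\ell-\ell_0+6\delta\ell$, and $v_l^*-\sigma_l\le\alpha+o(1)$ for all $l$. By Lemma 16,

$$x_N\ge R,\qquad|u(x_N)|\ge e^{\ell_0-\ell-8\delta\ell},\qquad|c_i|\le e^{\ell_0+2\delta\ell}.\tag{18}$$

*Step 2: the data.* A *pair at $(t,\zeta)$* consists of the point $(t,\zeta)$ with label $+1$ and the point $(t,-\zeta)$ with label $-1$. If $f$ is odd in $\zeta$, both points have margin $f(t,\zeta)$. A pair at $(t',\zeta')$ with both dual variables equal to one contributes $e^{-(t-t')^2}J(\zeta,\zeta')$ to $2\lambda nf$, where

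$$J(\zeta,\zeta')=e^{-(\zeta-\zeta')^2}-e^{-(\zeta+\zeta')^2},\qquad|J(\zeta,\zeta')|\le4|\zeta\zeta'|.$$

Let $\Gamma=\ell^{-1}\mathbb Z\cap[-\ell,x_N+\ell]$, so that $|\Gamma|=O(\ell^{5/2})$. Put

$$p=\Big\lfloor\frac n{100N}\Big\rfloor,\qquad p'=\Big\lfloor\frac n{8|\Gamma|}\Big\rfloor,\qquad j'=\min\{j,p\},\qquad A=\lambda^{-1}e^{-\ell_0-3\delta\ell}.$$

Both $p$ and $p'$ tend to infinity, because $n\ge\ell^3$. Define small positive numbers $\zeta_1,\zeta_2,\zeta_3$ by

$$\sqrt\pi\,\ell p'J(1,\zeta_1)=2\lambda n,\qquad pJ(1,\zeta_2)=2\lambda nA,\qquad j'J(1,\zeta_3)=\lambda nA.$$

Since $J(1,\zeta)\sim4\zeta/e$ as $\zeta\to0$, these equations have solutions with

$$\zeta_1=O(\lambda\ell^{3/2}),\qquad\zeta_2=O(\ell^2\lambda A),\qquad\zeta_3=O(\ell^2e^{-3\delta\ell}),$$

and all three tend to zero. The data set $D$ consists of:

- $2p$ pairs at $(x_i,1)$ and $p$ pairs at $(x_i,-1)$, for each $1\le i<N$;
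- $p'$ pairs at $(\tau,\zeta_1)$, for each $\tau\in\Gamma$;
- $p$ pairs at $(0,\zeta_2)$ and $j'$ pairs at $(0,0)$;
- enough copies of $(x_1,1)$ with label $+1$ to reach size $n$.

We obtain $D'$ by moving the $j'$ pairs from $(0,0)$ to $(0,-\zeta_3)$.

*Step 3: the solutions.* Put $\zeta_0=1$ and $J_l(\zeta)=J(\zeta,\zeta_l)/J(1,\zeta_l)$. Then $J_l(1)=1$ and $|J_l(\zeta)|\le C|\zeta|$. Let

$$\theta(t)=\frac1{\sqrt\pi\,\ell}\sum_{\tau\in\Gamma}e^{-(t-\tau)^2}.$$

By Poisson summation, $0\le\theta\le2$ everywhere and $\theta=1+O(e^{-\ell^2})$ on $[0,x_N]$. Let $b=\sum_{i=1}^{N-1}b_i\Phi(x_i)$ interpolate $1-\theta$ at $x_1,\dots,x_{N-1}$. By (5), $\sum_i|b_i|\le e^{-\ell^2+O(\ell)}$.

Set $\psi=AJ_2$ for $D$ and $\psi=A(J_2-J_3/2)$ for $D'$. We claim that in each case the SVM solution is

$$f(t,\zeta)=\theta(t)J_1(\zeta)+e^{-t^2}\psi(\zeta)+\big(b(t)-\psi(1)\,(\Pi\Phi(0))(t)\big)J_0(\zeta).\tag{19}$$

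We verify the optimality conditions (3). The function $f$ is odd in $\zeta$, and $f(x_i,1)=1$ for $1\le i<N$. The pairs at $(x_i,1)$ may therefore have any dual value in $[0,1]$, while those at $(x_i,-1)$ have dual value one. Together they can supply any net coefficient in $[-p,p]$. The coefficient required by (19) is

$$2\lambda n\,\frac{b_i-\psi(1)c_i}{J(1,1)}=O(ne^{-\delta\ell})=o(p),$$

by (18). The extra copies of $(x_1,1)$ receive dual value zero.

The first two terms of (19) are the contributions of all remaining pairs with dual value one. We must show that these pairs have margins below one. We have $|f(t,\zeta)|\le C(1+A)|\zeta|$. Since $\lambda A\le e^{-3\delta\ell}$ and $\lambda A^2\le e^{-6\delta\ell}$, the margins at heights $0,\zeta_1,\zeta_2$ tend to zero. For the moved pairs in $D'$,

$$f(0,-\zeta_3)=o(1)-A\Big(J_2(\zeta_3)-\tfrac12J_3(\zeta_3)-\tfrac12\|\Pi\Phi(0)\|_H^2\,J_0(\zeta_3)\Big).$$

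Here $J_2(\zeta_3)/\zeta_3$ and $J_3(\zeta_3)/\zeta_3$ tend to $e$, while $J_0(\zeta_3)/\zeta_3\to4e^{-1}/(1-e^{-4})<2$. The bracket is therefore positive for large $\ell$. This proves the claim.

*Step 4: the effect.* By (18) and (19),

$$|f_D(x_N,1)-f_{D'}(x_N,1)|=\tfrac12A\,|u(x_N)|\ge\tfrac12\lambda^{-1}e^{-\ell-11\delta\ell}.$$

We can pass from $D$ to $D'$ in two steps, each replacing at most $j$ points. All old and new positions are at distance at least $R$ from $(x_N,1)$. Hence $B_n(j,R)\ge\frac14\lambda^{-1}e^{-(1+11\delta)\ell}$ for large $\ell$, and $\delta$ was arbitrary. ■

PROOF OF THEOREM 11. For the upper bound, apply Theorem 3 with $B=1/4$ to the $\varepsilon$-contaminations of $\mathbb P$ at $z$ and at $z'$. Then divide by $\varepsilon$ and let $\varepsilon\to0$.

For the lower bound it suffices to take $d=1$. Put $\ell=\frac12\log(1/\lambda)$, $v=(1-\sqrt\delta)\ell$ and $h=\pi/\sqrt{8v}$. Use a core of $\lceil R/h\rceil$ terms equal to $v$. All gaps are at least $h$, so

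$$hx_i\le\sigma_i,\qquad\sigma_N\le hx_N+5\delta\ell,\qquad\sigma_N\le hR+6\delta\ell.$$

Let $c'$ be the coefficient vector of $\Pi\Phi(x_N)$. Lemma 16 and its mirror image give

$$|u(x_N)|\ge e^{-hx_N-7\delta\ell},\qquad|c_i|\le e^{v-hx_i+o(\ell)},\qquad|c_i'|\le e^{v-h(x_N-x_i)+o(\ell)}.\tag{20}$$

Let $\mathbb P$ be uniform on $\{x_1,\dots,x_{N-1}\}\times Y$. Then $f_{\mathbb P}=0$, $L'(y,0)=-y/2$ and $L''(y,0)=1/4$. Formula (12) of Christmann and Steinwart (2004) gives

$$IF((0,1);\mathbb P)-IF((0,-1);\mathbb P)=\big(2\lambda\,\mathrm{id}+\tfrac14T_{\mathbb P_X}\big)^{-1}\Phi(0)=\frac{G_m(\cdot,0)}{2\lambda},$$

where $m=\tau^{-1}\sum_{i=1}^{N-1}\delta_{x_i}$ and $\tau=8\lambda(N-1)$. If $\mathbf K$ is the kernel matrix of $x_1,\dots,x_{N-1}$, then

$$G_m(x_N,0)-u(x_N)=c^\top\big(\tau I-\tau^2(\mathbf K+\tau I)^{-1}\big)c'.\tag{21}$$

Define $a$ by $\pi/a=\pi/h+3$, and let $\mathbf K_a=(e^{a(x_i-x_l)}\mathbf K_{il})$. By (5) and (8), every real unit vector $w$ satisfies

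$$w^\top\mathbf K_aw\ge\pi^{-1/2}\sin(a)\,e^{-(\pi/h+1)^2/4}-Ne^{-(\pi/h+3)^2/4}=e^{-2v-o(\ell)}.$$

Thus $\|(\mathbf K_a+\tau I)^{-1}\|\le e^{2v+o(\ell)}$. Since $\mathbf K$ is symmetric and $(h-a)x_N=o(\ell)$,

$$\big|(\mathbf K+\tau I)^{-1}_{il}\big|\le e^{2v-h|x_i-x_l|+o(\ell)}.$$

We have $\tau e^{2v}=e^{-2\sqrt\delta\,\ell+o(\ell)}$. By (20), the right side of (21) therefore has modulus at most $e^{-hx_N-2\sqrt\delta\,\ell+o(\ell)}$. This is $o(|u(x_N)|)$, because $2\sqrt\delta>7\delta$. Consequently $|G_m(x_N,0)|\ge\frac12e^{-hR-13\delta\ell}$ for large $\ell$. Letting $\delta\downarrow0$ completes the proof. ■

PROOF OF COROLLARY 13. Choose $R$ of order $\log^{3/2}(1/(\lambda\delta))$ so that the bound of Theorem 4 is at most $\delta/2$. Partition $\mathbb R^d$ into unit cubes. For each cube, let $\mathbb Q$ be the restriction of the empirical distribution to the points within distance $R$ of the cube. Then $|f_{\mathbb Q}-f_D|\le\delta/2$ on the cube. Each data point occurs in $O(R^d)$ local problems, which can be collected by sorting. Empty problems have solution zero.

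Put the origin in the cube. Let $H_p$ be the span of the functions $x^\iota e^{-\|x\|^2}$ with $|\iota|\le p$, which are orthogonal in $H$. The squared distance from $\Phi(x)$ to $H_p$ is

$$e^{-2\|x\|^2}\sum_{i>p}\frac{(2\|x\|^2)^i}{i!}.$$

For a suitable $p=O(R^2)$, this is at most $(\lambda\delta)^{10}$ on the support of $\mathbb Q$. Projecting $f_{\mathbb Q}$ onto $H_p$ then raises the objective by at most $\lambda\delta^2/8$.

The space $H_p$ has dimension $O(R^{2d})$. The ellipsoid method minimizes over it to accuracy $\lambda\delta^2/8$ with $R^{O(d)}$ operations per local data point. By strong convexity, the result is within $\delta/2$ of $f_{\mathbb Q}$ in $H$, and hence uniformly. ■
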